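# K-Randomization: Bounding Every Collection of Bit Vectors by the Unit Collection

Claude

*Autonomous unpublished manuscript*

## 1 Outline of the results

Each of $N$ records of $L$ bits is randomized $k$ times, and the $kN$ reports are released anonymously. One record is then modified. How does the privacy of that record depend on the others?

For $L=k=1$, Zhilyaev and Zeber [1, Theorem 4.1] prove that the privacy ratio of the modification $1\to0$ is largest, at every output, when all records are set. They give an argument for $k>1$. For $L>1$ they treat only the all-ones, or unit, collection, which leaves other collections without a guarantee.

We prove three results about this procedure, for every $N\ge2$, every $k$ and $L$, and every lie probability $0<q<1/2$.

- **Fixed output.** For the modification $\mathbf 1\to\mathbf 0$, the unit collection maximizes the ratio at every output if $L\le2$. If $L\ge3$, no collection does. This follows from a necessary and sufficient condition valid for all randomizers with positive densities (Theorem 4.1).
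- **Distribution of the ratio.** Every pair of neighbouring collections can be simulated exactly from two independent copies of the unit pair with $N-1$ records, one in each direction (Theorem 5.1). Hence a two-sided $(\epsilon,\delta)$ guarantee for that pair gives $(2\epsilon,2\delta)$ for all collections, and Rényi divergences at most double. The theorem also covers adaptive compositions of purely private randomizers, and Gaussian noise on bounded records in any dimension.
- **Expected log-ratio.** For the modification $\mathbf 1\to\mathbf 0$ the factor two disappears. The largest Kullback–Leibler divergence over all collections lies between the two-sided values for the unit pair with $N$ and with $N-1$ records (Theorem 6.1).

The last two bounds are non-asymptotic, and their constants do not depend on $L$, $k$ or $q$.

## 2 Theoretical setup

A **randomizer** assigns to each record $x$ a strictly positive probability density $W_x$ on a standard Borel space of reports.

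**Definition.** Let $0<q<1/2$ and $p=1-q$. **Bit flipping** changes each bit of $x\in\{0,1\}^L$ independently with probability $q$.

**Definition.** The **$k$-randomization** of a collection $D$ draws $k$ independent reports from each record and releases the multiset $S$ of all reports. Its law is $M(D)$.

For a positive vector $c=(c_1,\dots,c_n)$ write

$$c_J=\prod_{j\in J}c_j,\qquad e_k(c)=\sum_{|J|=k}c_J,\qquad \bar e_k(c)=e_k(c)\Big/\binom nk .$$

For bit flipping, the **unit pair** is

$$P_N=M(\mathbf 0,\mathbf 1,\dots,\mathbf 1),\qquad Q_N=M(\mathbf 1,\mathbf 1,\dots,\mathbf 1).$$

Let $|y|$ be the number of set bits in $y$. Averaging over the positions of the modified record's reports gives

$$\frac{dP_N}{dQ_N}=\bar e_k(w_1,\dots,w_{kN}),\qquad w_j=(p/q)^{L-2|y_j|}. \tag{2.1}$$

For $k=1$ this is [1, (6.10)]; for repeated reports see also [7, Section 9]. Under $Q_N$, with the reports listed in random order, the $w_j$ are independent copies of

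$$w=\prod_{l=1}^L r(X_l),\qquad r(1)=\frac pq,\quad r(0)=\frac qp,\quad X_l\overset{\text{iid}}{\sim}\mathrm{Ber}(q). \tag{2.2}$$

**Remark.** Any positive random variable $w$ of mean one defines a unit pair. Take $Q_N$ to be the law of $kN$ independent copies, and give $P_N$ the density $\bar e_k(w_1,\dots,w_{kN})$. For (2.2) this is equivalent to the pair above, by sufficiency.

## 3 Differential privacy

Neighbouring collections $D_u,D_v$ share $N-1$ records, called the **background**. The remaining record is $u$ or $v$. The **privacy ratio** $R(S)$ is the ratio of the densities of $M(D_u)$ and $M(D_v)$ at $S$.

Put $H_\lambda(P,Q)=\int(dP-\lambda\,dQ)_+$. The procedure is **$(\epsilon,\delta)$-differentially private** if $H_{e^\epsilon}(M(D_u),M(D_v))\le\delta$ for all neighbours. We write $\mathrm{Ren}_\alpha$ for the Rényi divergence of order $\alpha\ge1$, and $\mathrm{KL}=\mathrm{Ren}_1$.

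We write $(P,Q)\preceq(P',Q')$ if one Markov kernel sends $P'$ to $P$ and $Q'$ to $Q$. By Blackwell's theorem [12], this holds exactly when $H_\lambda(P,Q)\le H_\lambda(P',Q')$ for all $\lambda>0$.

Anonymous release is now studied as the shuffle model. The standard guarantees for arbitrary backgrounds use a component common to all report distributions. These include the privacy blanket of Balle et al. [2], the clones of Feldman, McMillan and Talwar [3], and the reduction to constant backgrounds of Girgis et al. [4]. For bit flipping a common component has mass at most $(2q)^L$, so these arguments use an exponentially small part of the collection. Takagi and Liew [5] determine the asymptotic gap between the blanket bound and the lower bound from constant backgrounds.

Han and Niles-Weed [6, Theorem 1.6] need no common component. Their bound concerns total variation and carries a factor exponential in the $\chi^2$ capacity. For two input values, Shvets [7] shows that the leading asymptotic coefficient is largest at a constant background, and leaves finite $N$ open. He also shows that constant backgrounds need not maximize total variation [8].

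The unit pair itself is much better understood. It appears as a lower bound for shuffled Gaussian noise [9] and in the analysis of random allocation [10]. Theorem 5.1 turns two-sided bounds for this pair into guarantees for every background.

## 4 Fixed output case

### 4.1 Choice of the background

Fix $u,v$ with different report distributions, and put $\rho=W_u/W_v$. Call a record $z$ **extreme** if, for every record $x$,

$$\rho(y)>\rho(y')\quad\Longrightarrow\quad \frac{W_x(y)}{W_z(y)}\ge\frac{W_x(y')}{W_z(y')}. \tag{4.1}$$

**Theorem 4.1.** *Let $N\ge2$ and $k\ge1$. A background maximizes $R(S)$ simultaneously for all outputs $S$ if and only if all its records are extreme.*

*Proof.* Suppose $\rho(y)>\rho(y')$, and put $o_x=W_x(y)/W_x(y')$. Let $S$ contain one copy of $y$ and $kN-1$ copies of $y'$. Then

$$R(S)=\rho(y')^k\,\frac{o_u+\sum_z o_z}{o_v+\sum_z o_z},$$

where the sums run over the background. Since $o_u>o_v$, this decreases strictly in each $o_z$. Every record of a maximizing background must therefore minimize $o_x$, which is (4.1).

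For the converse, let $z,z'$ be extreme. Then $W_z/W_{z'}$ takes equal values at any two reports with different $\rho$. As $\rho$ is not constant, $W_z=W_{z'}$. It is thus enough to compare an arbitrary background with the constant background $z$.

Fix the reports $y_1,\dots,y_{kN}$, and put $\rho_j=\rho(y_j)$ and $b_j=W_v(y_j)/W_z(y_j)$. For a $k$-set $J$, let $C_J$ be the permanent of the matrix $\big(W_x(y_j)/W_z(y_j)\big)$. Its rows are the background records $x$, each repeated $k$ times, and its columns are the $j\notin J$. Then

$$R(S)=\frac{\sum_J\rho_Jb_JC_J}{\sum_Jb_JC_J}.$$

For the constant background $z$, the number $C_J$ does not depend on $J$. So we must show

$$\sum_{J,J'}b_Jb_{J'}(\rho_J-\rho_{J'})\,C_J\le0. \tag{4.2}$$

Group the terms by $G=J\cap J'$ and $\Delta=J\triangle J'$. Within a group $b_Jb_{J'}$ is constant, and $J=G\cup I$ with $I\subset\Delta$ and $|I|=|\Delta|/2$. It suffices to prove

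$$\sum_I f(I)\,C_{G\cup I}\le0,\qquad f(I)=\rho_I-\rho_{\Delta\setminus I}. \tag{4.3}$$

The function $f$ is invariant under the permutations $\sigma$ of $\Delta$ that preserve $\rho$. We may therefore replace $C_{G\cup I}$ by the average $c(I)$ of $C_{G\cup\sigma I}$ over these permutations.

List $\Delta$ in nondecreasing order of $\rho$. Ordered by componentwise comparison of their sorted elements, the sets $I$ form a distributive lattice. A covering step replaces some $i\in I$ by its successor $j\notin I$, and does not decrease $f$.

If $\rho_i=\rho_j$, the step leaves $c$ unchanged. Otherwise each permanent in the average loses column $\sigma(j)$ and gains column $\sigma(i)$, which is entrywise no larger by (4.1). Thus $c$ is nonincreasing.

By the FKG inequality [13], a nondecreasing and a nonincreasing function have nonpositive covariance under the uniform measure on a finite distributive lattice. Since $\sum_If(I)=0$, this gives (4.3). $\square$

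### 4.2 Bit vectors

**Corollary 4.2.** *Consider bit flipping with $u=\mathbf 0$, $v=\mathbf 1$, $N\ge2$ and any $k$. If $L\le2$, the all-ones background maximizes the ratio at every output. If $L\ge3$, no background does.*

*Proof.* Here $\rho(y)>\rho(y')$ means $|y|<|y'|$. Taking $y=\mathbf 0$ and $y'=\mathbf 1$ in (4.1) shows that only $z=\mathbf 1$ can be extreme. We have

$$\frac{W_x(y)}{W_{\mathbf 1}(y)}=\prod_{l:\,x_l=0}(p/q)^{1-2y_l}.$$

For $L\le2$, the inequality $|y|<|y'|$ forces $y\le y'$ coordinatewise, so (4.1) holds. For $L\ge3$ it fails at $y=(1,0,0,1,\dots,1)$ and $x=y'=(0,1,\dots,1)$. $\square$

**Remark.** Theorem 4.1 also applies to families with increasing likelihood ratios, such as Laplace or Gaussian noise added to a record in $[0,1]$. For $u>v$ the record $0$ is extreme.

## 5 K-randomization for multivariate vectors

By Corollary 4.2, no single collection of long records bounds the others output by output. We compare distributions instead. Put $n=k(N-1)$, and let $z_1,\dots,z_n$ list the background with each record repeated $k$ times.

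### 5.1 Exchanging reports

The idea is to select $k$ background reports that could have come from $v$, and exchange them with the reports of $u$. Selection by importance weights, with a ratio of total weights as the outcome, is borrowed from multiple-try Metropolis sampling [11]. We add auxiliary randomness to the weights, which will let us remove their dependence on the background.

**Definition.** A **labelling** for $(u,v,z)$ is a joint law of a report $Y\sim W_z$ and positive variables $a,b$ such that

$$E[a\mid Y]=\frac{W_u(Y)}{W_z(Y)},\qquad E[b\mid Y]=\frac{W_v(Y)}{W_z(Y)}. \tag{5.1}$$

Take a labelling $\pi_j$ for each $(u,v,z_j)$. Then $a\pi_j$ and $b\pi_j$ are probability measures, under which $Y$ has law $W_u$ and $W_v$ respectively.

Define a probability measure $\mu$ as follows. Choose a uniform $k$-set $J\subset\{1,\dots,n\}$, and then make these draws independently:

- for $j\notin J$, draw $(Y_j,a_j,b_j)$ from $\pi_j$;
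- for $j\in J$, draw $(Y_j,b_j)$ from the $(Y,b)$-marginal of $b\pi_j$;
- for $j\in J$, draw $(V_j,a_j)$ from the $(Y,a)$-marginal of $a\pi_j$.

Put $A=\bar e_k(a_1,\dots,a_n)$ and $B=\bar e_k(b_1,\dots,b_n)$. Let $S$ be the multiset of all the $Y_j$ and $V_j$.

**Lemma 1.** *Both $B^{-1}\mu$ and $A^{-1}\mu$ are probability measures. The law of $S$ is $M(D_u)$ under the first and $M(D_v)$ under the second.*

*Proof.* Take as reference the counting measure on $J$ times the product of the $(Y,b)$-marginals of the $\pi_j$. Under $B^{-1}\mu$, the variables $J$ and $(Y_j,b_j)_{j\le n}$ have density

$$\frac{b_J}{\binom nk B}=\frac{b_J}{e_k(b)}.$$

This sums to one over $J$. So the total mass is one, and the $Y_j$ are independent with laws $W_{z_j}$. Given $J$ and all the $(Y_j,b_j)$, the $k$ reports $V_j$ are independent with law $W_u$. Hence $S\sim M(D_u)$.

For the second assertion, interchange $a$ with $b$, $u$ with $v$, and $Y_j$ with $V_j$ for $j\in J$. $\square$

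### 5.2 Reduction to the unit pair

We treat two classes of randomizers, each with its own $w$.

**(a)** The report has $L$ components, generated in sequence. Given the earlier components, the conditional densities of the next one under any two records have ratio at most $p/q$. Take $w$ from (2.2). Bit flipping belongs to this class.

**(b)** The report is Gaussian, $W_x=\mathcal N(x,\sigma^2I)$, and the records form a set of Euclidean diameter at most $\sigma\tau$, in any dimension. Take $w=e^{\tau Z-\tau^2/2}$ with $Z$ standard normal.

**Theorem 5.1.** *In cases (a) and (b), for all $N\ge2$, all $k\ge1$ and all neighbouring collections of $N$ records,*

$$\big(M(D_u),\,M(D_v)\big)\ \preceq\ \big(P_{N-1}\otimes Q_{N-1},\ Q_{N-1}\otimes P_{N-1}\big). \tag{5.2}$$

*Proof.* Call $(a,b)$ **positively dependent** if $E[F(a)G(b)]\ge EF(a)\,EG(b)$ for all bounded nondecreasing $F,G$. This is Lehmann's positive quadrant dependence [14]. We need a sequential form of his closure property.

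**Lemma 2.** *Suppose that, conditionally on the past, each pair $(a_j,b_j)$ of a finite adapted sequence is positively dependent and has nonrandom marginal laws. If $f,g$ are coordinatewise nondecreasing, then $f(a_1,a_2,\dots)$ and $g(b_1,b_2,\dots)$ are positively dependent.*

*Proof.* Condition on everything before the last pair. The conditional expectation of $F(f)G(g)$ is at least the product of the two conditional expectations. These are nondecreasing functions of the earlier $a_j$ and of the earlier $b_j$ respectively, because the marginals are nonrandom. Repeat until no pair remains. $\square$

**Lemma 3.** *In cases (a) and (b), every triple $(u,v,z)$ has a labelling in which $a$ and $b$ are positively dependent and both have the law of $w$.*

*Proof.* Consider (a) with $L=1$. Define

$$\theta_x(y)=\frac{W_x(y)/W_z(y)-q/p}{p/q-q/p}\in[0,1].$$

With one uniform variable $T\in[0,1]$ independent of $Y$, set

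$$a=r\big(\mathbf 1\{T\le\theta_u(Y)\}\big),\qquad b=r\big(\mathbf 1\{T\le\theta_v(Y)\}\big).$$

Then (5.1) holds. Also $E\theta_x(Y)=q$, so both labels have the law of $w$. For one label, this is the usual reduction of pure privacy to randomized response [15].

The ratio bound between $u$ and $v$ gives $\min(W_u,W_v)\ge q(W_u+W_v)$. Therefore

$$\Pr\Big[a=b=\frac pq\Big]=\frac{\int\min(W_u,W_v)-q/p}{p/q-q/p}\ \ge\ \frac{2q-q/p}{p/q-q/p}=q^2 .$$

For these two-valued variables, this is positive dependence.

For general $L$, apply the construction to the conditional law of each component, with a fresh uniform variable, and multiply the labels. Given the whole report, the labels of different components are independent, so (5.1) holds. Given the past, each component label has the fixed law of $r(X_1)$. Thus both products have the law of $w$, and Lemma 2 gives positive dependence.

In case (b), write $Y=z+\sigma\xi$, $f=(u-z)/\sigma$ and $g=(v-z)/\sigma$. Put $s=(\tau^2-\|f\|^2)^{1/2}$ and $t=(\tau^2-\|g\|^2)^{1/2}$. With one standard normal $Z$ independent of $\xi$, set

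$$\log a=\langle f,\xi\rangle+sZ-\tau^2/2,\qquad \log b=\langle g,\xi\rangle+tZ-\tau^2/2 .$$

These labels satisfy (5.1) and have the law of $w$. Their logarithms have covariance $\langle f,g\rangle+st$. If $\langle f,g\rangle=-\gamma<0$, then $\|f-g\|\le\tau$ gives $s^2,t^2\ge2\gamma$. So the covariance is always nonnegative, and a bivariate normal pair with nonnegative covariance is positively dependent [14]. $\square$

We return to the theorem, and build $\mu$ from the labellings of Lemma 3. Lemma 1 and data processing give

$$H_\lambda\big(M(D_u),M(D_v)\big)\le E_\mu\Big(\frac1B-\frac\lambda A\Big)_+=\int_0^\infty\mu\Big(A>\frac\lambda t,\ B<\frac1t\Big)\,dt. \tag{5.3}$$

Condition on $J$. The pairs $(a_j,b_j)$ are then independent of each other. For $j\notin J$ the two labels are positively dependent, and for $j\in J$ they are independent. By Lemma 2, $A$ and $B$ are positively dependent.

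Write $P,Q$ for $P_{N-1},Q_{N-1}$, and $U=dP/dQ$. Given $J$, each of $A$ and $B$ is $\bar e_k$ of $n$ independent variables. Of these, $n-k$ have the law of $w$ and $k$ have its size-biased law. This is the law of $U$ under $P$, whatever $J$ and the background may be.

By positive dependence, the integrand in (5.3) can only grow when $A,B$ are replaced by independent copies $U,U'$ with this law. So (5.3) is at most

$$E_{P\otimes P}\Big(\frac1{U'}-\frac\lambda U\Big)_+=E_{Q\otimes Q}(U-\lambda U')_+=H_\lambda(P\otimes Q,\ Q\otimes P).$$

This holds for every $\lambda>0$, and Blackwell's theorem completes the proof. $\square$

### 5.3 Privacy guarantees

Put

$$d_\alpha(N)=\max\{\mathrm{Ren}_\alpha(P_N\|Q_N),\ \mathrm{Ren}_\alpha(Q_N\|P_N)\}.$$

**Corollary 5.2.** *Assume (a) or (b), and let $N\ge2$.*

1. *If $H_{e^{\epsilon_1}}(P_{N-1},Q_{N-1})\le\delta_1$ and $H_{e^{\epsilon_2}}(Q_{N-1},P_{N-1})\le\delta_2$, then $k$-randomization of $N$ records is $(\epsilon_1+\epsilon_2,\ \delta_1+\delta_2)$-differentially private.*
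2. *For every $\alpha\ge1$, the largest Rényi divergence between neighbours is at most $2d_\alpha(N-1)$. It is at least $d_\alpha(N)$ for bit flipping, and in case (b) when two records are at distance $\sigma\tau$.*

*Proof.* Apply basic composition, or additivity of Rényi divergence, to the product in (5.2). In the cases named for the lower bound, the unit pair is realized by neighbouring collections. $\square$

**Remark.** The right side of (5.2) is attained by records twice as long. Apply bit flipping to $N-1$ records of $2L$ bits, with $u=(\mathbf 0,\mathbf 1)$, $v=(\mathbf 1,\mathbf 0)$ and an all-ones background. Relative to the unit collection, the two densities are independent copies of $U$. Thus every $L$-bit background is dominated by one constant $2L$-bit background with one record fewer.

**Remark.** The factor $2$ in part 2 cannot be lowered for class (a). Take $L=k=1$ and $\kappa=p/q$. Let $W$ be randomized response on three symbols $u,v,z$, reporting the truth with probability $\kappa/(\kappa+2)$ and each other symbol with probability $1/(\kappa+2)$. Use the constant background $z$. All likelihood ratios are bounded above and below, so a second-order Taylor expansion gives, as $N\to\infty$,

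$$N\,\mathrm{Ren}_\alpha\big(M(D_u)\|M(D_v)\big)\to\frac\alpha2\sum_y\frac{(W_u(y)-W_v(y))^2}{W_z(y)}=\frac{\alpha(\kappa-1)^2}{\kappa+2}.$$

Likewise $Nd_\alpha(N-1)\to\alpha(\kappa-1)^2/(2\kappa)$. The quotient $2\kappa/(\kappa+2)$ tends to $2$ as $\kappa\to\infty$.

## 6 Expected logarithm of the privacy ratio

### 6.1 Choice of the background

We return to bit flipping. The expectation of $\log R(S)$ under $M(D_u)$ is a Kullback–Leibler divergence. For this quantity, each direction of the unit pair is charged only for the background bits that it involves.

Arrange the background in an $n\times L$ array. Put

$$T_x=\{(j,l):z_{jl}\ne x_l\},\qquad t_x=\frac{|T_x|}{nL}.$$

Thus $t_x$ is the fraction of background bits that disagree with $x$.

**Theorem 6.1.** *For bit flipping with any $L,k,q$, and any neighbouring collections of $N\ge2$ records,*

$$\mathrm{KL}\big(M(D_u)\|M(D_v)\big)\le t_u\,\mathrm{KL}(P_{N-1}\|Q_{N-1})+t_v\,\mathrm{KL}(Q_{N-1}\|P_{N-1}). \tag{6.1}$$

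*In particular, for $u=\mathbf 0$ and $v=\mathbf 1$,*

$$d_1(N)\ \le\ \max_{\text{backgrounds}}\mathrm{KL}\big(M(D_u)\|M(D_v)\big)\ \le\ d_1(N-1). \tag{6.2}$$

*Proof.* We realize the unit pair on $n\times L$ binary arrays $X$. Under $Q$ all cells are independent $\mathrm{Ber}(q)$. Under $Q^J$ the cells in the rows of $J$ are $\mathrm{Ber}(p)$ instead. Let $P$ be the average of $Q^J$ over $k$-sets $J$. With $w_j=\prod_lr(X_{jl})$,

$$\frac{dQ^J}{dQ}=w_J,\qquad \frac{dP}{dQ}=U=\bar e_k(w_1,\dots,w_n).$$

Put $\nu^J=U^{-1}Q^J$. The masses $E_Q[w_J/U]$ are equal by symmetry and average to one, so each $\nu^J$ is a probability measure.

Let a subscript $T$ denote the marginal on a set of cells. With $J$ uniform, define

$$\phi(T)=\mathrm{KL}(P_T\|Q_T),\qquad \psi(T)=E_J\,\mathrm{KL}(\nu^J_T\|Q^J_T).$$

On the full array, $\phi=\mathrm{KL}(P\|Q)$ and $\psi=E_Q\log(1/U)=\mathrm{KL}(Q\|P)$.

**Lemma 4.** *If $T$ contains a fraction $t$ of the cells, then $\phi(T)\le t\,\mathrm{KL}(P\|Q)$ and $\psi(T)\le t\,\mathrm{KL}(Q\|P)$.*

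*Proof.* This is the argument for Shearer's inequality [16]. Let $\Pi$ be a product measure on the cells, and $\nu$ any law. Order the cells. The chain rule gives $\mathrm{KL}(\nu\|\Pi)=\sum_c h_c$, where $h_c$ is the expected divergence of cell $c$ given all earlier cells.

By convexity, conditioning on fewer cells can only lower this divergence. Hence $\mathrm{KL}(\nu_T\|\Pi_T)\le\sum_{c\in T}h_c$.

Now move $T$ by uniformly random permutations of the rows and of the columns. Each cell is covered with probability $t$, so the marginal divergence is on average at most $t\,\mathrm{KL}(\nu\|\Pi)$. Apply this to $(P,Q)$ and to each $(\nu^J,Q^J)$. The lemma follows because $\phi$ and $\psi$ are invariant under these permutations. $\square$

We apply Lemma 1 with new labellings. Let $F=Y\oplus z_j$ be the flips in a report from $z_j$. The label $a$ is the exact likelihood ratio,

$$a=\prod_{l:\,(j,l)\in T_u}r(F_l).$$

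The label $b$ is $\prod_lr(X_{jl})$. Here $X_{jl}=F_l$ when $(j,l)\in T_v$, and $X_{jl}$ is a fresh $\mathrm{Ber}(q)$ bit otherwise. Each fresh factor has mean one, so (5.1) holds.

Under $\mu$ and given $J$, the array $X$ has law $Q^J$, and $B=U(X)$. The array is independent of the $V_j$ and of the flips of the $Y_j$ outside $T_v$.

Let $\mathcal G$ be the $\sigma$-field generated by $J$, the $Y_j$ and the $V_j$. Both $S$ and $A$ are $\mathcal G$-measurable, and

$$G:=E_\mu[B^{-1}\mid\mathcal G]=\frac{d\nu^J_{T_v}}{dQ^J_{T_v}}(X_{T_v}).$$

On $\mathcal G$, the two measures of Lemma 1 are $G\mu$ and $A^{-1}\mu$. Data processing gives

$$\mathrm{KL}\big(M(D_u)\|M(D_v)\big)\le E_\mu[G\log G]+E_\mu[G\log A]. \tag{6.3}$$

The first term equals $\psi(T_v)$.

For the second term, condition on $J$ and the $V_j$. The flips of the $Y_j$ are then independent bits. As a function of them, $\log A$ is nondecreasing, while $G$ is nonincreasing and has mean one. Such functions of independent bits have nonpositive covariance, by Lemma 2 applied with $a_j=b_j$ (this is Harris's inequality). Thus $E_\mu[G\log A]\le E_\mu\log A$.

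Finally, $A$ is the function $dP_{T_u}/dQ_{T_u}$ evaluated at the array with rows $Y_j\oplus z_j$ for $j\notin J$ and $V_j\oplus z_j$ for $j\in J$. Under $\mu$, the restriction of this array to $T_u$ has law $P_{T_u}$. So $E_\mu\log A=\phi(T_u)$, and Lemma 4 turns (6.3) into (6.1).

For $u=\mathbf 0$ and $v=\mathbf 1$ we have $t_u+t_v=1$, which gives the upper bound in (6.2). The all-ones and all-zeros backgrounds give the lower bound. $\square$

**Remark.** If $u$ and $v$ differ in $h$ bits, then $t_u+t_v\le2-h/L$. So (6.1) is at most $(2-h/L)\,d_1(N-1)$.

**Remark.** The analogue of (6.2) for total variation is false. For $L=k=1$ and $Nq\to1$, the unit pair has limiting distance about $0.368$, and the worst pair about $0.466$ [8, Appendix A]. In particular, one cannot simply delete a factor from (5.2).

### 6.2 Long records

Put $m=N-1$ and

$$K=\mathrm{Var}(w)=\Big(\frac{p^3+q^3}{pq}\Big)^L-1 .$$

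**Corollary 6.2.** *For bit flipping with $N\ge2$, the modification $\mathbf 1\to\mathbf 0$ and every background,*

$$\mathrm{KL}\big(M(D_u)\|M(D_v)\big)\le k\Big(\frac Km+L\log\frac pq\cdot e^{-m/(8(1+K))}\Big). \tag{6.4}$$

*For an arbitrary modification, twice this bound holds.*

*Proof.* The unit pair for $k$ repetitions is obtained by pooling $k$ independent pairs with one repetition. So it suffices to bound $d_1(m)$ for $k=1$, where $U$ is the mean of $m$ copies of $w$.

In one direction, $E_Q[U\log U]\le E_Q[U(U-1)]=K/m$.

In the other, $E_Q[-\log U]=E_Q[U-1-\log U]$. The last integrand is at most $(U-1)^2$ when $U\ge1/2$, and at most $L\log(p/q)$ otherwise. Since $w\ge0$, we have $Ee^{-sw}\le\exp(-s+s^2(1+K)/2)$ for $s>0$. Markov's inequality with $s=1/(2(1+K))$ gives $Q(U<1/2)\le e^{-m/(8(1+K))}$. Theorem 6.1 now gives both assertions. $\square$

For example, take $N=1000$, $L=400$, $k=1$ and $q=0.4875$. A single report has divergence about $0.50$ between $\mathbf 0$ and $\mathbf 1$.

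The blanket has mass $(2q)^L\approx4\cdot10^{-5}$, so with probability above $0.96$ no background report comes from it. An analysis that hides the record only among blanket reports therefore cannot certify a divergence below $0.48$. Here $K<1.72$, and (6.4) certifies a divergence below $0.0018$ for every background.

## 7 Remaining questions

We have not shown that $N-1$ can be replaced by $N$ in the upper bound of (6.2). The factor $2$ in the Rényi bound is optimal for class (a), but we do not know the best factor for bit flipping alone. It is also open here whether (5.2) extends to randomizers that lack the labellings of Lemma 3.
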